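\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\LukA}{\textnormal{\L}\forall}
\newcommand{\RPLA}{\textnormal{RPL}\forall}
\newcommand{\GLukA}{\textnormal{G\L}\forall}
\newcommand{\Gthree}{\textnormal{G}^3\textnormal{\L}\forall}
\newcommand{\G}[1]{\textnormal{G}_{#1}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\To}{\Rightarrow}
\newcommand{\sy}[1]{\mathsf{#1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title[The cost of approximate cut elimination]
{The cost of approximate cut elimination in first-order {\L}ukasiewicz and rational Pavelka logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\small
\begin{quote}
\noindent{\bf Abstract. }
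Cut cannot be eliminated from Gerasimov's repetition-free hypersequent calculus for first-order {\L}ukasiewicz and rational Pavelka logics. It can be eliminated if an error of $1/n$ in truth value is allowed. We determine the worst-case cost of doing so, measured by the number of distinct terms substituted in the cut-free proof.

If a hypersequent of sentences is provable with cuts that have at most $k\geqslant1$ alternating quantifier blocks, then the cost is at most a $k$-fold exponential of a polynomial in $n$. For every $k$ and every degree of the polynomial, such growth is attained by a single existential sentence. Consequently, each additional block in cuts yields new theorems. The cost is elementary for every theorem of H\'ajek's Hilbert-type calculi, while it is nonelementary for an explicit valid sentence. We also prove a completeness theorem for the calculus with bounded cuts, for sentences that obey the same bound.
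\end{quote}
}

\section{Introduction}

The valid sentences of first-order infinite-valued {\L}ukasiewicz logic $\LukA$ are not recursively enumerable \cite{Sca}. Hence neither are those of first-order rational Pavelka logic $\RPLA$, which adds rational truth constants to $\LukA$. A finitary calculus can still approach a valid sentence from below, by proving for each $n$ that its truth value is at least $1-1/n$. We ask how large such proofs must be when they are cut-free.

H\'ajek's Hilbert-type calculi \cite{Haj} prove some of the valid sentences outright. With the cut rule, the hypersequent calculus $\GLukA$ of Baaz and Metcalfe \cite{BM} proves the same $\LukA$-sentences as H\'ajek's calculus. Without cut it proves fewer: the sentence $\exists x(P(x)\to\forall yP(y))$ needs a cut. Gerasimov's calculus $\Gthree$ \cite{Ger1}, designed for bottom-up proof search in $\RPLA$, has no structural rules, and none of its rules duplicates a context within a premise. It is a conservative extension of $\GLukA$ \cite{Ger2}, so it does not admit cut either.

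Cut becomes dispensable once an error is tolerated. For prenex sentences this follows from the approximate Herbrand theorem of \cite{BM}, and Wei \cite{Wei} proved it for arbitrary hypersequents; see also Goldbring \cite{Gol} for continuous logic. These arguments use compactness and give no bound on the resulting proofs. We know of no earlier bounds in terms of the error for the class of sentences provable with cut. Gerasimov \cite[Section 6]{Ger1} asks how the complexity of proofs changes in passing between calculi. We study the passage that removes cuts, and do not compare different cut-free calculi.

Let $\tau_A(n)$ be the least number of distinct terms substituted in a cut-free $\Gthree$-proof that $A$ has truth value at least $1-1/n$. Put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. The rank of a formula, defined in Section \ref{S:calc}, counts its alternating quantifier blocks. Our main results are the following.

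(1) If $A$ is provable with cuts of rank at most $k\geqslant1$, then $\tau_A(n)\leqslant\exp_k(n^c)$ for some $c$ and all $n\geqslant2$ (Theorem \ref{T:upper}). The sentence $A$ need not be prenex, and its own rank does not affect the height of the tower.

(2) For all $k,r\geqslant1$, some existential $\LukA$-sentence $A$ is provable with cuts of rank at most $k$ and satisfies $\tau_A(5n+6)\geqslant\exp_k(n^r)$ for all $n\geqslant1$ (Theorem \ref{T:lower}).

So, in the worst case, each quantifier block in the cuts of one fixed proof costs exactly one exponential in the precision. It follows that the theorems of H\'ajek's calculi have elementary cost, and that no fixed tower bounds them all (Theorem \ref{T:cons}).

The closest classical results are the lower bounds of Statman \cite{Sta} and Orevkov \cite{Ore}, and the upper bounds of Zhang \cite{Zha} and Gerhardy \cite{Gerh} in terms of the quantifiers in cuts. There the variable is the size of the given proof; here the proof is fixed and only the error varies. We borrow several ideas. Our expansions are a Skolemized form of Miller's expansion trees \cite{Mil}. The revision of witnesses in Section \ref{S:upper} is a form of the $\varepsilon$-substitution method \cite{HB,Avi}. The lower bound adapts Orevkov's example and Solovay's shortening of cuts (see \cite{Pud}). Our semantics refines H\'ajek's safe interpretations; that missing infima matter for soundness was shown in \cite{HPS}.

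Section \ref{S:calc} defines the calculi and the cost. Section \ref{S:exp} turns expansions into cut-free proofs, and Section \ref{S:upper} proves the upper bound. Section \ref{S:compl} gives a semantics for bounded cuts. Section \ref{S:lower} uses it to prove the lower bound and draws the consequences.

We now fix the syntax and semantics. The signature is countable. It has infinitely many predicate and function symbols of each arity, among them infinitely many constants called \emph{parameters}. \emph{Atomic formulas} are predicate symbols applied to terms, and the truth constants $\bar r$ for rational $r\in[0,1]$. \emph{Formulas} are built from them by the \emph{logical symbols} $\to$, $\forall$, $\exists$. In an \emph{$\LukA$-formula} the only truth constant is $\bar0$. We write $B(t)$ for the result of substituting $t$ for the relevant variable in $B$.

An \emph{interpretation} gives predicates values in $[0,1]$. Truth values are computed by
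\[
|\bar r|=r,\qquad |A\to B|=\min(1,\,1-|A|+|B|),
\]
with $\forall$ as the infimum and $\exists$ as the supremum. A sentence is \emph{valid} if its value is always $1$. We abbreviate
\begin{gather*}
\neg A=A\to\bar0,\qquad A\oplus B=\neg A\to B,\\
A\vee B=(A\to B)\to B,\qquad A\wedge B=\neg(\neg A\vee\neg B).
\end{gather*}
These connectives denote $1-x$, $\min(1,x+y)$, the maximum, and the minimum. An \emph{existential} sentence has the form $\exists\bar xB$ with $B$ quantifier-free.

\section{The calculus $\Gthree$ with cuts of bounded rank}\label{S:calc}

We recall the calculus of \cite{Ger1}. It uses \emph{semipropositional variables} of two types. Those denoted by $\p$ take values $\leqslant1$, and those denoted by $\q$ take values $\geqslant0$. A \emph{sequent} $\Gamma\To\Delta$ is a pair of finite multisets, whose \emph{members} are sentences or semipropositional variables. A \emph{hypersequent} $S_1\,|\dots|\,S_l$ is a finite multiset of sequents. A \emph{hypersequent of sentences} is one without semipropositional variables.

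Given values of the members, put
\[
\gap(\Gamma\To\Delta)=\sum_{F\in\Gamma}(|F|-1)-\sum_{F\in\Delta}(|F|-1).
\]
A sequent is \emph{false} if its gap is positive, and \emph{true} otherwise. A hypersequent is false if all its sequents are false. A sequent is \emph{atomic} if it contains no logical symbols. An \emph{axiom} is a hypersequent whose atomic sequents cannot all be made false by an interpretation and values of the semipropositional variables.

The rules of $\Gthree$ are:
\begin{gather*}
\frac{\cG\,|\,\Gamma,\p\To\Delta\,|\,B\To\p,A}{\cG\,|\,\Gamma,A\to B\To\Delta}\ (\to\To)
\qquad
\frac{\cG\,|\,\Gamma\To\Delta\qquad\cG\,|\,\Gamma,A\To B,\Delta}{\cG\,|\,\Gamma\To A\to B,\Delta}\ (\To\to)
\\[1ex]
\frac{\cG\,|\,\Gamma,\p\To\Delta\,|\,\forall xB\To\p\,|\,B(t)\To\p}{\cG\,|\,\Gamma,\forall xB\To\Delta}\ (\forall\To)
\qquad
\frac{\cG\,|\,\Gamma\To B(a),\Delta}{\cG\,|\,\Gamma\To\forall xB,\Delta}\ (\To\forall)
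\\[1ex]
\frac{\cG\,|\,\Gamma\To\q,\Delta\,|\,\q\To\exists xB\,|\,\q\To B(t)}{\cG\,|\,\Gamma\To\exists xB,\Delta}\ (\To\exists)
\qquad
\frac{\cG\,|\,\Gamma,B(a)\To\Delta}{\cG\,|\,\Gamma,\exists xB\To\Delta}\ (\exists\To)
\end{gather*}
Here the \emph{proper term} $t$ is closed, while $\p$, $\q$, and the \emph{proper parameter} $a$ do not occur in the conclusion. We call $(\forall\To)$ and $(\To\exists)$ the \emph{weak} rules, and the other two quantifier rules \emph{strong}. The sequent $\forall xB\To\p$ or $\q\To\exists xB$ in the premise of a weak rule is its \emph{retained} sequent. Proofs are trees, and a proof of a sentence $A$ is a proof of $\To A$.

The \emph{cut} on a sentence $C$ is the rule
\[
\frac{\cG\,|\,\Gamma,C\To\Delta\qquad\cG\,|\,\Pi\To C,\Sigma}{\cG\,|\,\Gamma,\Pi\To\Delta,\Sigma}.
\]

An occurrence of a subformula in $B$ is \emph{positive} or \emph{negative} as usual, the sign changing on the left of $\to$. An occurrence of a quantified formula in $B$ is \emph{outer} if it lies in the scope of no quantifier of $B$. It \emph{agrees} with a quantifier $Q$ if it is positive and begins with $Q$, or is negative and begins with the other quantifier. The \emph{rank} is defined as follows:

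(i) $\rk(B)=0$ for atomic $B$, and $\rk(A\to B)=\max(\rk A,\rk B)$;

(ii) $\rk(QxB)$ is the maximum of $1$, the numbers $\rk(C)$ for outer $C$ in $B$ that agree with $Q$, and the numbers $\rk(C)+1$ for outer $C$ in $B$ that do not.

A prenex formula with $k$ alternating blocks has rank $k$. Substitution of terms preserves rank, and passing to a subformula does not increase it. Let $\G{k}$ be $\Gthree$ together with the cuts on sentences of rank at most $k$.

Let $\cH$ be a hypersequent of sentences. Its \emph{approximation} $\cH^{(n)}$ is obtained by adding the constant $\overline{1-1/n}$ to every antecedent, which lowers every gap by $1/n$. For a proof $D$, let $\tau(D)$ be the number of distinct proper terms in $D$. The \emph{cost} $\tau_\cH(n)$ is the minimum of $\tau(D)$ over the cut-free proofs $D$ of $\cH^{(n)}$, and is $\infty$ if there are none. If $\cH$ is $\To A$, we write $\tau_A(n)$.

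The next lemma is pure arithmetic. It applies whenever values in $[0,1]$ are attached to the sentence occurrences in a rule application so that context occurrences keep their values and implications are computed as above.

\begin{lemma}\label{L:local}
$(1)$ If a premise of a propositional rule is false, then so is the conclusion. If the conclusion is false, then some premise is false for a suitable value of $\p$.

$(2)$ If the conclusion of a weak rule is false and $|\forall xB|\leqslant|B(t)|$ \textnormal{(}resp.\ $|\exists xB|\geqslant|B(t)|$\textnormal{)}, then the premise is false for a suitable value of $\p$ \textnormal{(}resp.\ $\q$\textnormal{)}.

$(3)$ If the conclusion of a cut is false and both occurrences of $C$ have the same value, then some premise is false.
\end{lemma}

\begin{proof}
Let $\gamma$ be the gap of the principal sequent of the conclusion. For $(\To\to)$, $\gamma$ is the maximum of the two corresponding gaps in the premises. For cut, it is their sum.

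If $\gamma>0$, take $\p=|A\to B|-\gamma/2$ in $(\to\To)$, $\p=|\forall xB|-\gamma/2$ in $(\forall\To)$, and $\q=|\exists xB|+\gamma/2$ in $(\To\exists)$.

Finally, if the premise of $(\to\To)$ is false, then $\p<1-|A|+|B|$ and $\p\leqslant1$. So $\p\leqslant|A\to B|$, and $\gamma>0$.
\end{proof}

\section{From expansions to cut-free proofs}\label{S:exp}

Fix a hypersequent $\cH$ of sentences. Members of succedents count as positive, and members of antecedents as negative. A quantifier occurrence in $\cH$ is \emph{weak} if it is a negative $\forall$ or a positive $\exists$, and \emph{strong} otherwise. For each strong occurrence $\nu$ we introduce a new function symbol $g_\nu$. Its arity is the number of weak occurrences that have $\nu$ in their scope. An \emph{$\cH$-term} is a closed term of the signature extended by these symbols.

An \emph{instance} is a subformula occurrence in $\cH$ together with a tuple $\bar t$ of $\cH$-terms, one for each weak quantifier above the occurrence, listed from the outside in. The \emph{sentence of} the instance is obtained by substitution. The variables of these weak quantifiers are replaced by $\bar t$. The variable of each strong $\nu$ above the occurrence is replaced by $g_\nu$ applied to the appropriate initial part of $\bar t$. If the subformula itself begins with a strong $\nu$, we call $g_\nu(\bar t)$ the \emph{eigenterm} of the instance.

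An \emph{assignment} $v$ gives a value in $[0,1]$ to each expression $P(\bar t)$, where $P$ is a predicate symbol and $\bar t$ consists of $\cH$-terms. For a finite nonempty set $T$ of $\cH$-terms, the \emph{$T$-value} of an instance under $v$ is defined by recursion:

(a) an atomic instance has the value of its sentence;

(b) an implication is computed as usual;

(c) a strong quantifier is skipped, the tuple staying the same;

(d) a weak $\forall$ (resp.\ $\exists$) takes the minimum (resp.\ maximum), over $t\in T$, of the $T$-values of its body with the tuple extended by $t$.

We say that $\cH$ is \emph{$T$-true} under $v$ if one of its sequents is true for the $T$-values. Induction on subformulas gives two properties.

\smallskip
\textbf{E1.} Enlarging $T$ does not decrease the $T$-values of positive instances and does not increase those of negative ones. So it preserves $T$-truth.

\textbf{E2.} If every value of $v$ changes by at most $\delta$, then the gap of each sequent changes by at most $b\delta$. Here $b$ is the number of atomic subformula occurrences in $\cH$, which does not depend on $T$.

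\begin{lemma}\label{L:exp}
Let $\cH$ have $s$ occurrences of logical symbols and be $T$-true under every assignment. Then $\cH$ has a cut-free proof $D$ of height at most $s|T|^s$ with $\tau(D)\leqslant|T|$. If all members of $\cH$ are prenex, then all quantifier rule applications of $D$ lie on one branch.
\end{lemma}

\begin{proof}
1. List the terms of $T$, together with all terms $g_\nu(\bar t)$ with $\bar t$ from $T$, as $u_1,\dots,u_L$ without repetitions. Order them by nondecreasing number of symbols, and put $g_\nu(\bar t)$ before $g_{\nu'}(\bar t)$ whenever $\nu$ is above $\nu'$. Then the eigenterm of an instance comes after the terms of its tuple and after the eigenterms of the instances above it.

We grow a tree from $\cH$ by backward rule applications. For now we allow $\cH$-terms in formulas and use eigenterms in place of proper parameters. Each sentence occurrence carries its instance. An occurrence that begins with a weak quantifier also carries a set of \emph{pending} terms, initially $T$. A weak rule uses a pending term and deletes it from the set of the retained copy.

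On every branch we perform the stages $i=0,1,\dots,L$, each in two phases.

(a) If $i>0$ and $u_i$ is the eigenterm of a member of the leaf, apply the strong rule to that member.

(b) For as long as possible, apply a propositional rule to a member containing a quantifier, or a weak rule with a pending term among $u_1,\dots,u_i$.

After stage $L$ we decompose all the remaining implications.

No rule duplicates a context within a premise. So, on a given branch, an instance is principal at most once, or at most $|T|$ times if it begins with a weak quantifier. This gives the bound on the height. If all members of $\cH$ are prenex, then no branching occurs until stage $L$ is over.

2. Consider an instance that contains a quantifier and appears on a branch. Suppose the terms of its tuple and the eigenterms above it are among $u_1,\dots,u_j$. We claim that it appears by the end of stage $j$. This follows by induction on the depth of the subformula occurrence. If its parent is an implication or a weak formula, the parent is treated in phase (b) of a stage $\leqslant j$. If its parent has an eigenterm $u_l$, then $l\leqslant j$, and the parent appears by the end of stage $l-1$, so it is treated at stage $l$.

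In particular, every member with an eigenterm is present when its stage begins, and is decomposed. Thus the only non-atomic sequents in a leaf are retained sequents with no pending terms.

3. At the beginning of stage $i$, each subterm in a leaf that starts with a symbol $g_\nu$ lies inside one of $u_1,\dots,u_{i-1}$. By the choice of the order, it differs from $u_i$. Now replace the maximal subterms starting with symbols $g_\nu$ by new parameters, distinct for distinct terms. This replacement commutes with substitution into subformulas of $\cH$. Hence it turns every step into a correct rule application. The resulting tree $D$ has $\tau(D)\leqslant|T|$.

4. Suppose a leaf of $D$ is not an axiom. Undoing the replacement, we obtain an assignment $v$ and values of the semipropositional variables that make all its atomic sequents false.

Give each sentence occurrence on this branch its $T$-value, except that an initial weak quantifier ranges only over the pending terms. Declare a retained sequent with no pending terms to be false. Then the leaf is false.

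Falsity passes from each node of the branch to the node below it. For propositional rules this is Lemma \ref{L:local}(1), and a strong rule changes no value. If the premise of $(\forall\To)$ is false, then the body has value greater than $\p$ at $t$ and at every other pending term. So the conclusion is false. The rule $(\To\exists)$ is dual.

Therefore $\cH$ is not $T$-true under $v$, a contradiction.
\end{proof}

\begin{lemma}\label{L:id}
For every hypersequent $\cG$ and sentence $C$, the hypersequent $\cG\,|\To C\to C$ has a cut-free proof.
\end{lemma}

\begin{proof}
Let $\cH$ be $\To C\to C$. Of two corresponding quantifiers in the two copies of $C$, one is weak and the other is strong. Descend through both copies simultaneously. At each such pair, put the eigenterm of the strong quantifier into $T$ and use it to instantiate the weak one. Add an arbitrary term to $T$ to make it nonempty.

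By induction, in each pair of instances met, the $T$-value of the negative one is at most that of the positive one. So Lemma \ref{L:exp} gives a proof of $\cH$. Rename its proper parameters and semipropositional variables away from $\cG$, and append $\cG$ to every node.
\end{proof}

\noindent\textbf{Remark 1.}
Lemma \ref{L:exp} recovers the qualitative fact that $\tau_\cH(n)$ is finite for valid $\cH$ (cf.\ \cite{BM,Wei}). An assignment $v$ defines an interpretation on the $\cH$-terms. Choosing approximate witnesses for the weak quantifiers, we get a finite $T$ for which some sequent has gap less than $1/n$. This is an open condition on $v$. By compactness and E1, one finite $T$ works for all $v$.

\section{Approximate cut elimination and an upper bound on its cost}\label{S:upper}

\begin{theorem}[approximate cut elimination]\label{T:upper}
Let $k\geqslant1$, and let $\cH$ be a hypersequent of sentences provable in $\G{k}$. Then there is $c$ such that, for every $n\geqslant2$, $\cH^{(n)}$ has a cut-free proof $D_n$ for which both $\tau(D_n)$ and the height are at most $\exp_k(n^c)$. If all members of $\cH$ are prenex, the same bound holds for the total number of quantifier rule applications in $D_n$.
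\end{theorem}

We first turn a proof with cuts into a search procedure that consults conjectured witnesses for the quantifiers in the cuts. Then we dispense with the conjectures, one rank at a time.

Fix a $\G{k}$-proof $D$ of $\cH$, for now with any $k\geqslant0$. In the following definitions, sentences may contain $\cH$-terms, but only those truth constants that occur in $D$.

A \emph{table} $W$ assigns an $\cH$-term $W(C)$ to every quantified sentence $C$. Together with an assignment $v$, it gives each sentence a value $v_W$. Atomic sentences and implications are evaluated as usual, and
\[
v_W(QxB)=v_W\bigl(B(W(QxB))\bigr).
\]
The value of a sentence of rank $j$ depends only on the entries for sentences of rank at most $j$. An \emph{improvement} is a pair $(\forall xB,t)$ with $v_W(B(t))<v_W(\forall xB)$, or a pair $(\exists xB,t)$ with $v_W(B(t))>v_W(\exists xB)$.

Let $\mathcal V$ be a class of assignments. A \emph{$j$-procedure of length $m$} for $\mathcal V$ is a deterministic procedure that works for every $v\in\mathcal V$ and every table $W$ as follows. It makes at most $m$ queries, each of which may depend on earlier answers. A query asks for a value of $v$, or for an entry $W(C)$ with $\rk(C)\leqslant j$. The procedure then returns either

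(a) a finite nonempty set $T$ such that $\cH$ is $T$-true under $v$, or

(b) an improvement $(C,t)$ such that $W(C)$ was among its queries.

\begin{lemma}\label{L:base}
For some $m\geqslant1$, there is a $k$-procedure of length $m$ for the class of all assignments that returns only sets of at most $m$ terms. If $k=0$, it makes no queries. If, in addition, $\cH$ has no strong quantifiers, it returns the set of proper terms of $D$, or a singleton if there are none.
\end{lemma}

\begin{proof}
1. Call a sentence occurrence in $D$ \emph{main} if it is an ancestor of a member of the root, and \emph{side} if it is an ancestor of a cut formula. Side sentences have rank at most $k$.

Going up from the root, we attach to each node a substitution $\theta$ of $\cH$-terms for parameters. To each main occurrence $A$ we attach an instance whose sentence is $A\theta$. At the root, $\theta$ is the identity.

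The substitution changes only at a strong rule, and only at its proper parameter $a$. If the principal occurrence is main, then $a$ is sent to the eigenterm of its instance. If it is a side sentence $C$, then $a$ is sent to $W(C\theta)$. The other occurrences are unaffected, because $a$ does not occur in the conclusion.

At a weak rule with a main principal occurrence and proper term $t$, the tuple of the new instance is extended by $t\theta$. Let $T$ consist of all these terms $t\theta$, or of one arbitrary term if there are none.

2. For every weak rule with a side principal sentence $C$ and proper term $t$, the procedure checks whether $(C\theta,t\theta)$ is an improvement. It returns an improvement if it finds one, and returns $T$ otherwise. Computing $v_W$ on a sentence takes at most one query for each quantifier and each atomic subformula occurrence. So the number of queries and the size of $T$ are bounded in terms of $D$. If $k=0$, there are no quantified side sentences, and no queries are needed.

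3. Suppose no improvement is found. Give each main occurrence the $T$-value of its instance, and each side occurrence $C$ the value $v_W(C\theta)$. Strong rules then preserve values, the hypothesis of Lemma \ref{L:local}(2) holds at every weak rule, and the two occurrences of a cut formula have the same value.

If the root were false, Lemma \ref{L:local} would lead us to a false leaf. In that leaf every atomic sentence $P(\bar t)$ has the value $v(P(\bar t)\theta)$. These values come from an interpretation on the closed terms, so the leaf would not be an axiom. Hence $\cH$ is $T$-true under $v$.
\end{proof}

Let $d\geqslant1$ be a multiple of the denominators of all truth constants in $D$. Let $\mathcal V_d$ be the class of assignments with values in $\{0,1/d,\dots,1\}$. For $v\in\mathcal V_d$, all values $v_W$ lie in the same set.

\begin{lemma}\label{L:step}
Let $j\geqslant1$. From a $j$-procedure of length $m$ for $\mathcal V_d$ we can construct a $(j-1)$-procedure of length $m(d+1)^m$ for $\mathcal V_d$. It returns only sets that the given procedure can return.
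\end{lemma}

\begin{proof}
1. The new procedure keeps a private table for the sentences of rank $j$. Initially all its entries are one fixed term. Let $W^*$ agree with the private table on rank $j$ and with $W$ elsewhere.

Run the given procedure on $v$ and $W^*$, answering the queries of rank $j$ privately and passing on the others. If it returns a set, return that set. If it returns an improvement of rank less than $j$, this is also an improvement for $W$, so return it. If it returns an improvement $(C,t)$ of rank $j$, set $W^*(C):=t$ and run it again. It suffices to show that there are at most $(d+1)^m$ runs.

2. Define the \emph{score} of a quantified sentence $E$ to be $v_{W^*}(E)$ if $E$ begins with $\forall$, and $1-v_{W^*}(E)$ if it begins with $\exists$. We claim that the update at $C$ strictly lowers the score of $C$, and raises the score of no sentence of rank $j$.

Write $C=QxB$. The value of $B(t)$ involves only entries for sentences with fewer logical symbols than $C$, so the update does not change it. As $(C,t)$ is an improvement, the score of $C$ strictly decreases.

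For a sentence $E=Q'yB'$ of rank $j$ other than $C$, we use induction on the number of logical symbols. The entry $u=W^*(E)$ is unchanged. Consider the outer quantified occurrences in $B'(u)$. Those of rank less than $j$ keep their values. Those of rank $j$ agree with $Q'$ by the definition of rank, and their scores do not increase.

If $Q'$ is $\forall$, the latter are positive universal sentences whose values do not increase, and negative existential ones whose values do not decrease. So the value of $B'(u)$ does not increase. If $Q'$ is $\exists$, it does not decrease, by the dual argument. The claim follows.

3. To each run attach the sequence of the current scores of the rank-$j$ sentences it queries, in the order of the queries, padded with zeros to length $m$. Suppose the run ends with an update at $C$, and the first query about $C$ is its $l$-th query of rank $j$. The next run receives the same answers until it reaches this query, so its first $l$ queries of rank $j$ are the same.

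By item 2, none of the first $l$ scores increases, and the $l$-th one decreases. So the sequences decrease lexicographically. There are only $(d+1)^m$ of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:upper}]
Let $d_0$ be a common denominator of the truth constants in $D$, let $b\geqslant1$ bound the number of atomic subformula occurrences in $\cH$, and put $d=d_0bn$.

Take $m$ from Lemma \ref{L:base} and apply Lemma \ref{L:step} $k$ times. We get a $0$-procedure of length $m_0$ for $\mathcal V_d$, where
\[
m_k=m,\qquad x_j=(d+1)^{m_j},\qquad m_{j-1}=m_jx_j.
\]
No quantified sentence has rank $0$. So this procedure queries only $v$ and always returns a set. It has at most $x_0$ different runs. Let $T$ be the union of the sets they return. Then $|T|\leqslant mx_0$, and by E1, $\cH$ is $T$-true under every $v\in\mathcal V_d$.

Every assignment is within $1/d$ of one in $\mathcal V_d$. By E2, under every assignment some sequent of $\cH$ has gap at most $b/d\leqslant1/n$ for the $T$-values. So $\cH^{(n)}$ is $T$-true under every assignment, and Lemma \ref{L:exp} yields $D_n$.

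It remains to estimate. The number $x_k$ is polynomial in $n$, and $x_{j-1}=x_j^{x_j}\leqslant2^{x_j^2}$. For $y\geqslant2$, induction on $i$ gives $\exp_i(y)^2\leqslant\exp_i(y^2)$. Hence
\[
x_0\leqslant\exp_k\bigl(x_k^{2^k}\bigr).
\]
The same inequality absorbs the factor $m$ and the passage from $|T|$ to $s|T|^s$.
\end{proof}

\noindent\textbf{Remark 2.}
For $k=0$, Lemma \ref{L:base} gives one set $T$ that works for all assignments. By Lemma \ref{L:exp}, quantifier-free cuts can therefore be eliminated with no error. In particular, $\tau_\cH$ is bounded if $\cH$ is provable in $\G{0}$.

\section{A semantics for cuts of bounded rank}\label{S:compl}

An \emph{ordered space} is a linearly ordered vector space $\mathbb G$ over $\mathbb Q$ with a distinguished positive element $1$. We may interpret predicates in the interval $[0,1]$ of $\mathbb G$ and compute truth values as before. Some infima and suprema may then fail to exist. An interpretation is \emph{$k$-safe} if every formula of rank at most $k$ has a value for all values of its free variables. Lemma \ref{L:local} holds in $\mathbb G$ with the same proof.

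\begin{theorem}\label{T:compl}
A sentence $A$ of rank at most $k$ is provable in $\G{k}$ iff it has value $1$ under every $k$-safe interpretation over every ordered space.
\end{theorem}

\begin{proof}
\textbf{I.} Suppose $A$ has a $\G{k}$-proof and has value less than $1$ under a $k$-safe interpretation. All sentences in the proof have rank at most $k$, so they have values however the parameters are interpreted.

We go up from the root, keeping the current hypersequent false. Lemma \ref{L:local} covers the propositional rules, the weak rules, and cut. At a strong rule, interpret the proper parameter by an element at which the body differs from its infimum or supremum by less than the gap of the principal sequent.

We reach an axiom that is false in $\mathbb G$. This is impossible: by Fourier--Motzkin elimination, a finite system of rational linear inequalities, strict or not, that is solvable in $\mathbb G$ is solvable in $\mathbb R$.

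\smallskip\noindent\textbf{II.} Suppose $A$ is not provable in $\G{k}$.

1. We construct unprovable hypersequents $\cH_0,\cH_1,\dots$, starting with $\To A$, by steps of two kinds. All semipropositional variables introduced are new.

A \emph{logical step} applies a rule of $\Gthree$ backward and passes to an unprovable premise.

A \emph{cut step} takes an atomic sequent $\Gamma\To\Delta$ of the current hypersequent and a sentence $C$, which is either $\bar0$ or quantified of rank at most $k$. By Lemma \ref{L:id} and a cut on $C\to C$, the hypersequent stays unprovable when $\Gamma\To\Delta$ is replaced by $\Gamma,C\to C\To\Delta$. We apply $(\to\To)$ backward. If $C$ is quantified, we then apply the weak rule and the strong rule to its two copies. In effect, $\Gamma\To\Delta$ is replaced by its \emph{successor} $\Gamma,\p\To\Delta$ together with
\begin{align*}
&\bar0\To\p,\bar0 &&\text{if } C=\bar0,\\
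&\p'\To\p,B(a)\ \,|\,\ \forall xB\To\p'\ \,|\,\ B(t)\To\p' &&\text{if } C=\forall xB,\\
&B(a)\To\p,\q\ \,|\,\ \q\To\exists xB\ \,|\,\ \q\To B(t) &&\text{if } C=\exists xB.
\end{align*}
The gap of the successor is that of $\Gamma\To\Delta$ minus $1-\p$.

There are countably many tasks, so the steps can be scheduled to meet three conditions.

(a) Every non-atomic sequent that appears is eventually principal in a logical step.

(b) The successive weak rules applied to a retained sequent and its retained copies use every closed term.

(c) For every atomic sequent $S$ that appears and every $C$ as above, a cut step with $C$ is made on $S$ or on an iterated successor of $S$.

2. Let $\mathcal A$ be the set of atomic sequents that appear. Since $\cH_i$ is not an axiom, some real values of the atomic sentences and semipropositional variables make its atomic sequents false. They also falsify all earlier atomic sequents, because passing to a successor does not increase the gap. These values define elements of a nonprincipal ultrapower $\mathbb G_0$ of $\mathbb R$ over $\mathbb N$. There we have $\gap(S)>0$ for all $S\in\mathcal A$.

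A cut step with $\bar0$ produces two atomic sequents whose gaps add up to the old gap. So by (c), for every $S\in\mathcal A$ some $S'\in\mathcal A$ has $\gap(S')\leqslant\gap(S)/2$.

Also, some gap is bounded by an integer. Indeed, start from $\To A$ and always follow the first displayed sequent of the premise. This leads to an atomic sequent with variables $\p$ only on the left and variables $\q$ only on the right. Its gap is at most the number of members of its succedent.

It follows that
\[
N=\{x\in\mathbb G_0: -\gap(S)<x<\gap(S)\text{ for all }S\in\mathcal A\}
\]
is a convex subspace that does not contain $1$. In the ordered space $\mathbb G=\mathbb G_0/N$, every $S\in\mathcal A$ still has a positive gap, and every positive element is at least one of these gaps. Let $M$ be the resulting interpretation over $\mathbb G$, whose domain is the set of closed terms.

3. We prove two statements together by induction on $m$:

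(i) every sentence of rank at most $k$ with at most $m$ logical symbols has a value under $M$;

(ii) every sequent that appears and has at most $m$ logical symbols in all is false.

Both hold for $m=0$. Let $m>0$.

3.1. Suppose a retained sequent $\forall xB\To\p_0$ appears, where $B$ has fewer than $m$ logical symbols. By (b), for every closed term $t$ there appear sequents
\[
\p_1\To\p_0,\quad\dots,\quad\p_l\To\p_{l-1},\quad B(t)\To\p_l.
\]
They are false by the induction hypothesis. Hence $|B(t)|>\p_0$ for all $t$. Dually, a retained sequent $\q_0\To\exists xB$ gives $|B(t)|<\q_0$ for all $t$.

3.2. For (i), only quantified sentences need attention. Consider $\forall xB$, and let $S\in\mathcal A$. In the cut step provided by (c), the successor is false, so $1-\p<\gap(S)$. The sequent $\p'\To\p,B(a)$ is false by the induction hypothesis, so $|B(a)|<\p'+1-\p$. Writing $a_S$ for $a$ and using item 3.1, we get
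\[
|B(a_S)|-\gap(S)<|B(t)|\qquad\text{for all }S\in\mathcal A\text{ and all closed }t.
\]
These strict inequalities also hold between representatives in $\mathbb G_0$. There are countably many of them, and $\mathbb G_0$ is $\aleph_1$-saturated. So some $z\in\mathbb G$ satisfies
\[
|B(a_S)|-\gap(S)\leqslant z\leqslant|B(t)|\qquad\text{for all }S\text{ and }t.
\]
The gaps are arbitrarily small in $\mathbb G$, so $z$ is the infimum of the values $|B(t)|$. The case of $\exists xB$ is dual.

3.3. For (ii), take a sequent with $m$ logical symbols. By (a), it is principal in some logical step. If the rule is propositional or strong, the new sequents have fewer logical symbols and so are false. Then our sequent is false, by Lemma \ref{L:local}(1) or by the meaning of the quantifier.

If the rule is $(\forall\To)$, then $\Gamma,\p\To\Delta$ is false by the induction hypothesis, and $|\forall xB|\geqslant\p$ by item 3.1. So $\Gamma,\forall xB\To\Delta$ is false. The rule $(\To\exists)$ is dual.

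4. Thus $M$ is $k$-safe and $\To A$ is false, that is, $|A|<1$.
\end{proof}

\section{The matching lower bound and its consequences}\label{S:lower}

\begin{theorem}\label{T:lower}
There are existential $\LukA$-sentences $A_{k,r}$, for $k,r\geqslant1$, and $A_\infty$ with the following properties.

$(1)$ $A_{k,r}$ is provable in $\G{k}$, and $A_\infty$ is valid.

$(2)$ If $n\geqslant1$ and $n'>5n+5$, then
\[
\tau_{A_{k,r}}(n')\geqslant\exp_k(n^r)\qquad\text{and}\qquad\tau_{A_\infty}(n')\geqslant\exp_n(1).
\]
\end{theorem}

We begin by constructing the sentences. A \emph{clause} is an expression
\[
B_1<B_1'\ \text{ or }\ \dots\ \text{ or }\ B_l<B_l'
\]
with quantifier-free $\LukA$-formulas $B_i,B_i'$. It is \emph{satisfied with margin} $\varepsilon>0$ if $|B_i'|-|B_i|\geqslant\varepsilon$ for some $i$. Equivalently, the formula $(B_1'\to B_1)\wedge\dots\wedge(B_l'\to B_l)$ has value at most $1-\varepsilon$.

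The \emph{sentence of} a finite list of clauses is the existential closure of the disjunction of these formulas. If its value is $1-\varepsilon<1$, then all the clauses are satisfied with margin $\varepsilon$ for all values of their variables.

We use the following abbreviations, each of which has the meaning it suggests:
\begin{align*}
B<\tfrac13&\ \text{ for }\ B\oplus B<\neg B, & \tfrac13<B&\ \text{ for }\ \neg B<B\oplus B,\\
B<\tfrac23&\ \text{ for }\ B<\neg B\oplus\neg B, & \tfrac23<B&\ \text{ for }\ \neg B\oplus\neg B<B.
\end{align*}
We say that $B$ \emph{holds} if $\frac23<B$, and \emph{fails} if $B<\frac13$. The notation $B_1,\dots,B_l\rhd B$ stands for the clause ``$B_1$ fails or \dots\ or $B_l$ fails or $B$ holds''.

Take unary predicates $I,Z,P$ and a ternary predicate $R$. Take constants $\sy o,\sy c$, unary function symbols $\sy p,\sy e,\sy w$, a binary one $\sy m$, and an $r$-ary one $\sy f$. One should think of $R(x,i,y)$ as $y\leqslant x+2^i$. The following clauses are common to all our sentences.

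\smallskip
\textbf{C1.} $I(x)$ holds or fails; \ $R(x,i,y)$ holds or fails; \ $\frac13<P(i)$; \ $P(i)<\frac23$.

\textbf{C2.} $I(\sy o)$ holds; \ $I(x),R(x,\sy o,y)\rhd I(y)$.

\textbf{C3.} $R(i,\sy o,j),R(x,j,z)\rhd R(x,i,\sy m(x,z))$; \ $R(i,\sy o,j),R(x,j,z)\rhd R(\sy m(x,z),i,z)$.

\textbf{C4.} $Z(i)$ holds, or $P(i)<P(\sy p(i))$, or $P(i)<P(\sy c)$.

\smallskip
Let $\bar{\sy c}$ denote a string of copies of $\sy c$ of the required length. The sentence $A_{k,r}$ is the sentence of C1--C4 together with C5 and C6 below.

\smallskip
\textbf{C5.} $Z(z_1),\dots,Z(z_r)\rhd R(\sy o,\sy o,\sy f(z_1,\dots,z_r))$; and, for $l=1,\dots,r$ and a tuple $\bar u$ of $l-1$ variables,
\[
Z(z_{l+1}),\dots,Z(z_r)\rhd R\bigl(\sy f(\bar u,\sy p(i),\bar{\sy c}),\ \sy o,\ \sy f(\bar u,i,z_{l+1},\dots,z_r)\bigr).
\]

\textbf{C6.} $R(\sy o,i,\sy e(i))$ holds; \ $I(\sy e^k(\sy f(\bar{\sy c})))$ fails.

\smallskip
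The sentence $A_\infty$ is the sentence of C1--C4 together with C7.

\smallskip
\textbf{C7.} $Z(i)\rhd R(\sy o,\sy o,\sy w(i))$; \ $R(\sy o,\sy w(\sy p(i)),\sy w(i))$ holds; \ $I(\sy w(\sy c))$ fails.

\smallskip
Given an interpretation, we read $I$, $Z$, and $R$ as the sets of tuples at which they hold. Then every satisfied clause written with $\rhd$ is a true implication. Define subsets of the domain by
\[
\cJ_0=I,\qquad \cJ_{h+1}=\{\,i:\text{ for all }x,y,\text{ if }x\in\cJ_h\text{ and }R(x,i,y),\text{ then }y\in\cJ_h\,\}.
\]

\begin{lemma}\label{L:short}
Suppose \textnormal{C2} and \textnormal{C3} are satisfied for all values of their variables. Then, for every $h$:

$(1)$ $\sy o\in\cJ_h$, and $x\in\cJ_h$ together with $R(x,\sy o,y)$ implies $y\in\cJ_h$;

$(2)$ $i\in\cJ_{h+1}$ together with $R(\sy o,i,y)$ implies $y\in\cJ_h$.
\end{lemma}

\begin{proof}
For $h=0$, assertion (1) is C2. Assume it for $h$. Its second half says that $\sy o\in\cJ_{h+1}$. Now let $i\in\cJ_{h+1}$ and $R(i,\sy o,j)$. If $x\in\cJ_h$ and $R(x,j,z)$, then C3 gives first $\sy m(x,z)\in\cJ_h$ and then $z\in\cJ_h$. So $j\in\cJ_{h+1}$. Assertion (2) follows from $\sy o\in\cJ_h$.
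\end{proof}

\begin{lemma}\label{L:true}
The sentence $A_{k,r}$ has value $1$ under every interpretation over an ordered space in which all $\LukA$-formulas of rank at most $k$ have values.
\end{lemma}

\begin{proof}
The sentence has rank $1$, so it has a value. Suppose the value is $1-\varepsilon<1$.

1. Call an element \emph{bad} if it is not in $\cJ_k$. By C6 and Lemma \ref{L:short}(2), the element $\sy f(\bar{\sy c})$ is bad. Define formulas
\[
J_0(i)=I(i),\qquad J_{h+1}(i)=\forall x\forall y\bigl(\neg J_h(x)\vee\neg R(x,i,y)\vee J_h(y)\bigr).
\]
Then $\rk(J_h)\leqslant h$. By C1 and induction on $h\leqslant k$, the value of $J_h(i)$ is at least $\frac23$ for $i\in\cJ_h$, and at most $\frac13$ otherwise.

2. Fix a tuple $\bar u$ of fewer than $r$ elements, and let $X=\{i:\sy f(\bar u,i,\bar{\sy c})\text{ is bad}\}$. We claim that if $\sy c\in X$ and $X$ is closed under $\sy p$, then $X$ meets $Z$.

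The formula
\[
\exists i\exists x\exists y\bigl(J_{k-1}(x)\wedge R(x,\sy f(\bar u,i,\bar{\sy c}),y)\wedge\neg J_{k-1}(y)\wedge P(i)\bigr)
\]
has rank at most $k$, so it has a value $\sigma$. The conjunction has the value $|P(i)|$ if $x$ and $y$ show that $i\in X$, and a value at most $\frac13$ otherwise. Since $\sy c\in X$ and $|P(\sy c)|>\frac13$, we get $\sigma=\sup_{i\in X}|P(i)|$.

If $X$ missed $Z$, then C4 would give $|P(i)|\leqslant\sigma-\varepsilon$ for all $i\in X$. This is impossible, and the claim is proved.

3. By downward induction on the length of $\bar u$, we show that if $\sy f(\bar u,\bar{\sy c})$ is bad, then $\sy f(\bar u,\bar z)$ is bad for some tuple $\bar z$ of elements of $Z$. For length $r$ there is nothing to prove.

For a shorter $\bar u$, take $X$ as in item 2. It contains $\sy c$. Let $i\in X$. By the induction hypothesis, $\sy f(\bar u,i,\bar z)$ is bad for some $\bar z$ from $Z$. By C5 and Lemma \ref{L:short}(1), $\sy f(\bar u,\sy p(i),\bar{\sy c})$ is bad too, so $\sy p(i)\in X$. Item 2 now gives $z\in X\cap Z$, and we apply the induction hypothesis to $(\bar u,z)$.

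4. Taking $\bar u$ empty, we find a tuple $\bar z$ from $Z$ such that $\sy f(\bar z)$ is bad. But C5 gives $R(\sy o,\sy o,\sy f(\bar z))$, so $\sy f(\bar z)\in\cJ_k$ by Lemma \ref{L:short}(1). This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
1. By Lemma \ref{L:true} and Theorem \ref{T:compl}, $A_{k,r}$ is provable in $\G{k}$.

2. Suppose $A_\infty$ has a real value $1-\varepsilon<1$. Put $i_h=\sy p^h(\sy c)$. If none of $i_0,\dots,i_{h-1}$ is in $Z$, then C4 gives $|P(i_h)|\geqslant|P(\sy c)|+h\varepsilon$, by induction on $h$. So some $i_l$ lies in $Z$.

By C7 and Lemma \ref{L:short}(1), $\sy w(i_l)\in\cJ_l$. By C7 and Lemma \ref{L:short}(2), $\sy w(i_h)\in\cJ_h$ for $h=l-1,\dots,0$. Thus $I(\sy w(\sy c))$ holds, contrary to C7. So $A_\infty$ is valid.

3. Fix $n\geqslant1$ and interpret the function symbols in $\mathbb N$ as follows:
\begin{gather*}
\sy o=0,\qquad \sy c=n,\qquad \sy p(i)=\max(i-1,0),\qquad \sy m(x,z)=\lfloor(x+z)/2\rfloor,\\
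\sy e(i)=2^i,\qquad \sy w(i)=\exp_i(1),\qquad \sy f(i_1,\dots,i_r)=\textstyle\sum_{l}i_l(n+1)^{r-l}.
\end{gather*}
All other function symbols are interpreted arbitrarily. Let $R$ and $Z$ be the characteristic functions of $y\leqslant x+2^i$ and of $i=0$, respectively. Put
\[
|P(i)|=\frac35-\frac{\min(i,\,n+1)}{5n+5}.
\]
Let $K=\exp_k((n+1)^r-1)$ in the case of $A_{k,r}$, and $K=\exp_n(1)$ in the case of $A_\infty$. Thus $K\geqslant2$ is the number at which $I$ is required to fail. For $0\leqslant d<K$, let $M_d$ be the interpretation in which, in addition, $I$ is the characteristic function of $\{0,\dots,d\}$.

Under $M_d$, all the clauses are satisfied with margin $1/(5n+5)$, with one exception: the second clause of C2 at $x=d$. Indeed, the bounds on $P$ in C1 have margin at least $1/5$. In C3 the hypotheses give $z\leqslant x+2\cdot2^i$, so $\sy m(x,z)\leqslant x+2^i$ and $z\leqslant\sy m(x,z)+2^i$. In C4 the three alternatives cover $i=0$, $1\leqslant i\leqslant n$, and $i>n$. The clauses C5 describe counting in base $n+1$. The remaining clauses are immediate.

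4. Let $A$ be the sentence under consideration, and let $n'>5n+5$. Suppose $D$ is a cut-free proof of $\overline{1-1/n'}\To A$ with $\tau(D)<K$. This hypersequent has no strong quantifiers. By Lemma \ref{L:base}, it is $T$-true under every assignment, for some $T$ with $|T|<K$.

The values of terms do not depend on $d$. So we can choose $d<K$ that is not the value of any term in $T$. Under the assignment given by $M_d$, the $T$-value of $A$ is at most $1-1/(5n+5)$, which is less than $1-1/n'$. This contradiction shows that $\tau_A(n')\geqslant K$. Since $(n+1)^r-1\geqslant n^r$, assertion (2) follows.
\end{proof}

\noindent\textbf{Remark 3.}
For an existential sentence, the $T$-value is the value of the Herbrand disjunction over $T$. So the proofs of Theorems \ref{T:upper} and \ref{T:lower} also give upper and lower bounds on the number of terms in the approximate Herbrand theorem.

\smallskip
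To draw conclusions about H\'ajek's calculi, we use two standard facts (\cite[Chapter 5]{Haj}; see \cite{HC} for signatures with function symbols). First, the axioms have value $1$ and the rules preserve it. The verification works over any ordered space and uses only the values of the formulas involved. Second, H\'ajek's calculus for $\LukA$ proves every $\LukA$-sentence that has value $1$ under all safe interpretations over linearly ordered MV-algebras. Here \emph{safe} means that all $\LukA$-formulas have values. By Chang's theorem, these algebras are unit intervals of linearly ordered abelian groups.

\begin{theorem}\label{T:cons}
$(1)$ For every $k\geqslant0$, the existential $\LukA$-sentence $A_{k+1,1}$ is provable in $\G{k+1}$ but not in $\G{k}$.

$(2)$ Suppose a sentence $A$ has a proof in H\'ajek's calculus for $\LukA$ or $\RPLA$ in which all formulas have rank at most $k$, where $k\geqslant1$. Then $\tau_A(n)\leqslant\exp_k(n^c)$ for some $c$ and all $n\geqslant2$.

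$(3)$ For every $k$, H\'ajek's calculus for $\LukA$ proves a sentence $A$ such that $\tau_A(n)>\exp_k(n)$ for all large $n$.

$(4)$ The valid sentence $A_\infty$ is provable neither in any $\G{k}$ nor in H\'ajek's calculi.
\end{theorem}

\begin{proof}
(1) For every $c$, we have $\exp_{k+1}(n)>\exp_k((5n+6)^c)$ for large $n$. So the assertion follows from Theorems \ref{T:upper} and \ref{T:lower}, with Remark 2 covering $k=0$.

(2) The sentence has value $1$ under every $k$-safe interpretation. Apply Theorems \ref{T:compl} and \ref{T:upper}.

(3) The embedding of a linearly ordered abelian group into its divisible hull preserves existing infima and suprema. Indeed, in a discrete group they are attained, and in a dense group the positive elements are arbitrarily small in the hull. So by Lemma \ref{L:true}, $A_{k+1,1}$ has value $1$ under all safe interpretations, and is therefore provable. Its cost is bounded below by Theorem \ref{T:lower}.

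(4) The function $\exp_n(1)$ eventually exceeds $\exp_k((5n+6)^c)$ for all fixed $k$ and $c$. Apply Theorems \ref{T:upper} and \ref{T:lower} and assertion (2).
\end{proof}

\section{Conclusion}

For a fixed proof whose cuts have rank at most $k\geqslant1$, eliminating the cuts with error $1/n$ takes at most $\exp_k(n^c)$ distinct terms. The height $k$ of the tower cannot be lowered, and the exponent $c$ cannot be bounded in terms of $k$. The upper bound covers non-prenex sentences because the rules of $\Gthree$ are repetition-free, so that one eigenterm serves each instance (Lemma \ref{L:exp}).

The following questions remain open.

1. By Theorems \ref{T:upper} and \ref{T:lower}, the worst-case number of nodes in the cut-free proof tree lies between a $k$-fold and a $(k+1)$-fold exponential of a polynomial in $n$. What is its exact order?

2. What is the cost of lowering the rank of cuts from $k$ to a given $j$, where $0<j<k$, with error $1/n$?

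3. Elementary cost is necessary for provability in H\'ajek's calculi. Is there a natural uniformity condition on the cut-free proofs of the approximations that is both necessary and sufficient?

\end{document}
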